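# A Square-Root Law for Modular Traffic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online service steers each request through several separately operated decisions, such as a *mapping* to a data center followed by one or more *routing* choices. Their splitting ratios multiply along the path and do not all change at the same instant. A move between two feasible operating points can therefore overload links on the way. If requests carry a version tag that every system honors, $\lceil 1/\varepsilon\rceil$ steps keep all loads within a factor $1+\varepsilon$ of capacity. Separate systems generally share no such tag.**

**We determine what its absence costs, for fixed demands, freely splittable traffic and steady-state loads. In an acyclic system with $k$ decision stages, any feasible configuration can be changed into any other in $\tilde O(\sqrt k/\varepsilon)$ rounds, with every mixture of old and new decisions within $1+\varepsilon$ of capacity. Here $\varepsilon\le1$, and $\tilde O$ hides logarithms of $k$, $1/\varepsilon$ and the demand-to-capacity ratio. This is optimal up to those logarithms. For $k\ge 9$ and $\varepsilon\le 1/20$, even an omniscient planner whose stages switch atomically can need $\Omega(\sqrt k/\varepsilon)$ rounds. If decision points switch individually, $\Omega(\sqrt k)$ rounds can be necessary under any constant overprovisioning. In networks with cycles, $\tilde O(\sqrt k/\varepsilon^{3/2})$ rounds suffice if each client has one entry point, old and new paths have at most $k$ hops, and a hop limit may discard an inverse-polynomial fraction of requests.**

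## I. Introduction

The path of a request is rarely chosen by one system. A DNS service picks a data center, load balancers pick a cluster and a proxy, and routers pick each next hop. Every one of them splits the traffic it receives according to its own table, and often they belong to different operators.

Narayana, Jiang, Rexford and Chiang [1] asked whether such modular control can do as well as a joint system. For two modules, mapping and routing, they showed that hard link capacities can trap alternating optimization at a poor operating point. Their algorithm replaces capacities by penalties and has the modules take turns. Its guarantee concerns the limit of the process. It bounds neither the number of turns nor the overload if intermediate decisions are applied to live traffic.

Computing the optimum in advance does not settle the matter, because it still has to be installed. While this happens, some tables are new and others are old. A joint system hides such mixtures by tagging each packet with a configuration version [2]. With tags and a fraction $\varepsilon$ of spare capacity, $\lceil1/\varepsilon\rceil$ steps suffice however long the paths are [3]. An external DNS service and an ISP's routers have no common version number.

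We ask how many rounds a modular system needs to reach the joint optimum while respecting capacities *throughout*. For $k$ stages in sequence, the worst-case answer is $\sqrt k/\varepsilon$, up to logarithmic factors. We work in a fluid model with fixed demands and per-client tables (§III), and obtain the following results.

**A safe schedule for acyclic systems.** Any two feasible configurations of a $k$-stage system are joined by a safe schedule of $\tilde O(\sqrt k/\varepsilon)$ rounds (§IV-B). All stages move at once. Each decision point computes its tables from its own old and new traffic volumes and three global parameters. For mapping and routing alone, $4\lceil 1/\varepsilon\rceil$ rounds suffice, regardless of network size (§IV-A).

**An extension to networks with cycles.** If old and new paths have at most $k$ hops but may run in conflicting directions, $\tilde O(\sqrt k/\varepsilon^{3/2})$ rounds suffice (§IV-C). This needs one entry point per client. It also needs a hop limit, which discards an arbitrarily small fraction of requests at polylogarithmic cost in rounds.

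**A matching lower bound.** On a simple ring, every safe schedule needs $\Omega(\sqrt k/\varepsilon)$ rounds just to halve the cost, for every $\varepsilon\le1$ (§V). For $k\ge9$ and $\varepsilon\le1/20$ this holds even if each stage switches atomically, so the obstruction lies *between* modules. The bound limits every algorithm that runs safely on live traffic, whatever information it has.

## II. Changing Decisions Without a Common Version

Four observations show what a safe schedule must overcome.

**Two feasible configurations can have a badly overloaded mixture.** A client has unit demand. Data center 1 has a link of capacity 1. Data center 2 has a large link of capacity 1 and a small link of capacity $\kappa\ll1$. The old configuration maps $\kappa$ to data center 2 and routes it on the small link. The new one maps everything there and routes it on the large link. The new mapping with the old routing overloads the small link by a factor $1/\kappa$.

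**Small steps in traffic are not enough.** Suppose we move only a fraction $\varepsilon$ of the way, as one would with tags. Data center 2 now receives at least $\varepsilon$. Its stale routing still overloads the small link by a factor $\varepsilon/\kappa$.

**Errors multiply along a path.** If each of $k$ splitting ratios is off by a factor $1+\delta$, a path can gain a factor $(1+\delta)^k$. This suggests steps of size $\varepsilon/k$. However, a table that raises one ratio lowers another, so along a *typical* path the errors largely cancel. We show that steps of size about $\varepsilon/\sqrt k$ are safe.

**Conflicting directions create long walks.** Let the old path cross a chain of about $k$ routers from left to right, and the new path from right to left. Halfway through the change, each interior router splits evenly. A request in the middle then needs on the order of $k^2$ hops to leave.

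## III. Network & Update Models

### A. Modular Traffic Control

**Decisions.** Each client has its own finite directed graph, and its requests enter at a fixed distribution over the nodes. Nodes with outgoing edges are *decision points*, and the others are terminals. The *table* of a decision point is a probability distribution on its outgoing edges. A *configuration* $P$ gives every decision point a table, and $P(e)$ is the probability of edge $e$. A request follows the tables until it reaches a terminal.

The *flow* $x^P(e)$ is the expected number of times a request of the relevant client crosses $e$. We write $x^P(u)$ for the total flow out of $u$.

**Resources.** Clients interact through links, servers and other resources. Resource $r$ has a capacity $\mathrm{cap}_r>0$ and a load
$$\mathrm{load}_r(P)=\sum_e \mathrm{use}_{re}\,x^P(e),$$
where the weights $\mathrm{use}_{re}\ge0$ include the client's volume. A configuration is *feasible* if no load exceeds its capacity. The *demand-to-capacity ratio* is
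$$U=\max\Big\{2,\ \max_r \sum_e \mathrm{use}_{re}/\mathrm{cap}_r\Big\}.$$

**Stages.** In a *$k$-stage system*, the decision points are partitioned into stages $1,\dots,k$, and every edge leads to a later stage or a terminal. The model of [1] has $k=2$. Mapping sends a fraction $\alpha_{ic}$ of client $c$ to data center $i$, routing sends a fraction $\beta_{ijc}$ of that to link $j$, and the flow on the link is $\alpha_{ic}\beta_{ijc}$. Hop-by-hop multipath routing [4] on an acyclic graph of depth $k$ is another example.

### B. Rounds and Safety

A *round* replaces a configuration $P$ by a configuration $P'$. Tables switch in an arbitrary order, and the next round starts when all have switched. A *hybrid* of the round is a configuration in which each decision point has its table from $P$ or from $P'$. The round is *$\varepsilon$-safe* if every hybrid $Q$ satisfies
$$\mathrm{load}_r(Q)\le(1+\varepsilon)\,\mathrm{cap}_r\qquad\text{for all } r. \tag{1}$$
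Each hybrid is evaluated in steady state. A *schedule* is a sequence of consecutive rounds, and it is $\varepsilon$-safe if all its rounds are.

With *atomic stages*, (1) is required only of hybrids in which each stage is entirely old or entirely new. This makes scheduling easier, and our upper bounds do not assume it.

### C. Reaching the Joint Optimum

Average latency and linear bandwidth costs are linear in the flow. In a staged system the joint optimum is therefore the solution of a linear program, which can be computed without touching live traffic. We take the current configuration $P_0$ and the target $P_1$ as given, and assume that both are feasible. The goal is an $\varepsilon$-safe schedule from $P_0$ to exactly $P_1$ with few rounds.

## IV. Safe Distributed Schedules

We first let stages take turns (§IV-A), then move them together (§IV-B), and finally allow cycles (§IV-C). Throughout this section, $0<\varepsilon\le1$.

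### A. Taking Turns

Let $x_0,x_1$ be the flows of $P_0,P_1$. For $0<t<1$ and an edge $e$ out of $u$, define
$$x_t=(1-t)x_0+tx_1,\qquad P_t(e)=x_t(e)/x_t(u). \tag{2}$$
A decision point with no old or new flow uses its table from $P_1$. Since $x_t$ conserves flow, induction on the stages shows that $P_t$ has flow $x_t$. Hence $P_t$ is feasible.

The schedule **SWEEP** advances $t$ in $2\lceil1/\varepsilon\rceil$ equal steps, and updates one stage per round. Until $t$ reaches $1/2$, each step updates the stages from last to first. Afterwards it updates them from first to last. For two modules, routing leads during the first half and mapping leads during the second.

### B. Moving All Stages at Once

To move all stages together, we limit the *relative* change in each table. This change is controlled by the log-odds $\ln\frac{t}{1-t}$, so we take equal steps in that quantity. Set
$$\gamma=\frac{\varepsilon}{4U},\qquad \ell=\ln\frac1\gamma,\qquad B=1+\frac{6\ell}{\varepsilon},\qquad \Delta=\frac{2}{B}\sqrt{\frac{\ell}{k}}. \tag{3}$$

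The schedule **PARALLEL** has three parts:

1. Install $P_t$ for $t=\gamma/(2k)$.
2. Advance to $t=1-\gamma/(2k)$ in the fewest equal log-odds steps of size at most $\Delta$, one round per step.
3. Install $P_1$.

The first round moves almost no traffic. Its purpose is to prepare decision points that currently receive little or none, which are behind the "no traffic" problem of [1].

**Theorem 1:** *Let $P_0,P_1$ be feasible configurations of a $k$-stage system, and let $0<\varepsilon\le1$.*

*(a) **SWEEP** is $\varepsilon$-safe and has $2k\lceil1/\varepsilon\rceil$ rounds.*

*(b) **PARALLEL** is $\varepsilon$-safe, and its number of rounds is*
$$O\Big(\frac{\sqrt k}{\varepsilon}\,\log^{3/2}\frac{kU}{\varepsilon}\Big).$$
*Moreover, each of its rounds has an endpoint $P_t$ such that every hybrid $Q$ of the round satisfies*
$$|x^Q(e)-x_t(e)|\le\tfrac{\varepsilon}{2}\,x_t(e)+\gamma\qquad\text{for all } e. \tag{4}$$

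The proof is in Appendix A. Because (4) is two-sided, lower bounds on loads are approximately preserved as well. The traffic split ratios of [1] are an example.

A decision point needs only its own old and new tables and flows, the values $k,\varepsilon,U$, and the round number. It can read the round number from a local clock, provided that clocks differ by less than the length of a round.

### C. Networks with Cycles

Now let the graphs be arbitrary, and suppose that requests finish within $k$ hops under both $P_0$ and $P_1$. Under $P_t$ the *mean* path length is still at most $k$, but some paths are very long (§II). Errors accumulate on those paths, and a hybrid may hold requests in a loop.

We therefore discount long paths. For a small $\eta>0$, let $g_t(u)$ be the expectation of $e^{-\eta\cdot(\text{remaining hops})}$ for a request at $u$ that follows $P_t$. It equals 1 at terminals and satisfies the local recursion
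$$g_t(u)=e^{-\eta}\sum_{e=(u,v)}P_t(e)\,g_t(v).$$
In place of $P_t$ we install
$$\widehat P_t(e)=e^{-\eta}\,P_t(e)\,g_t(v)/g_t(u),\qquad e=(u,v), \tag{5}$$
at every point with old or new flow. For $\eta\ll\varepsilon/k$ this suppresses long paths and raises no flow by much. A hop limit, like the IP time-to-live, removes the few requests that still wander. Loads count every traversal up to that limit.

**Theorem 2:** *Suppose that each client has a single entry point. Let $P_0,P_1$ be feasible configurations under which every request finishes within $k$ hops. Let $0<\varepsilon,\zeta\le1$ and $L=\ln\frac{kU}{\varepsilon\zeta}$. There are a hop limit $K=O(kL^2/\varepsilon)$ and an $\varepsilon$-safe schedule from $P_0$ to $P_1$ with*
$$O\big(\sqrt k\;\varepsilon^{-3/2}L^{9/2}\big)$$
*rounds. In every hybrid, the hop limit discards at most a fraction $\zeta$ of each client's requests.*

The proof is in Appendix B. It does not bound the change in each table (5). Instead it shows that when two configurations give nearly the same distribution over whole paths, no hybrid can make any event much more likely.

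## V. Limits of Modular Control

A planner is not confined to the interpolation (2). It could, for instance, drain part of the network, rewrite the tables there at no risk, and refill it. We show that no such strategy beats the square root.

**The ring.** There are $w$ *lanes*, indexed modulo $w$, and $n$ *steps*. One client has volume $w$. Its entry point, the mapping, splits traffic among the nodes $(0,a)$, one for each lane $a$. For $0\le j<n$, node $(j,a)$ has a *straight* edge to $(j+1,a)$ and a *shift* edge to $(j+1,a+1)$. The traffic through each node $(j,a)$ is a resource of capacity 1. Straight edges cost 1, and other edges cost 0.

Initially the mapping is uniform and all traffic goes straight, at cost $n$ per request. With a uniform mapping and all traffic shifting, the cost is 0. Both configurations are feasible. With tags, one flip at the entry point moves between them with no spare capacity.

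**Why the ring is slow.** To lower the cost, the planner must make traffic rotate around the ring. When $w$ is a large multiple of $\sqrt n$, the rotation on one side depends little on the tables on the opposite side. If a round could speed up the rotation appreciably, some hybrid would speed up one side only. Traffic would then pile up between the two sides. For small $\varepsilon$, this limits the gain in one round to $O(\varepsilon\sqrt n)$ shifts per request, out of $n$.

**Theorem 3:** *In each case below there is a ring, forming a $k$-stage system, on which every $\varepsilon$-safe schedule that halves the initial cost has at least the stated number of rounds.*

*(a) For $k\ge9$ and $0<\varepsilon\le1/20$, even with atomic stages: $\ \dfrac{\sqrt k}{768\,\varepsilon}$.*

*(b) For $k\ge2$ and every $\varepsilon>0$, with decision points switching individually: $\ \dfrac{\sqrt{k-1}}{250\,\varepsilon(1+\varepsilon)}$.*

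The proof is in Appendix C. For $\varepsilon\le1$ these rings have $U=O(\sqrt k)$, so Theorem 1(b) is optimal on them up to a factor $O(\log^{3/2}(k/\varepsilon))$. They have a single entry point, so the exponent of $k$ in Theorem 2 is optimal too.

**Capacity does not replace coordination.** With tags, doubling every capacity allows any change in one step. By part (b), without tags no constant factor removes the $\sqrt k$.

## VI. Related Work

**Joint server selection and routing.** Earlier work studies when separate server selection and traffic engineering reach a joint optimum [1], [5], [6], and how to distribute the computation [7]. Recent work solves general mixed packing and covering programs approximately in a distributed model [8]. These results concern finding an operating point. Ours concern installing it, and Theorem 3 holds even when computation is free.

**Updates with tags.** Two-phase commit [2] gives every packet a single configuration. SWAN [3] moves traffic between tunnels by linear interpolation of flows, which is the idea behind (2). Its bound of $\lceil1/s\rceil-1$ steps for a spare fraction $s$ of total capacity is $\lceil1/\varepsilon\rceil$ in our normalization. zUpdate [9] allows splitting at every switch and uses two-phase commit to contain the mixtures of old and new tables. Brandt *et al.* [10] decide in polynomial time whether splittable flows can be migrated without congestion.

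**Updates without tags.** Work in this setting mostly treats single paths or trees; see the survey [11]. It includes round bounds and hardness results for loop freedom [12], [13], and for congestion-free rerouting of unsplittable flows [14]. When each unsplittable flow has its own rules, doubling capacities removes congestion from every update order [15]. Theorem 3(b) shows that this fails for split traffic that merges and shares tables. To our knowledge, the worst-case number of rounds for such traffic was not previously determined.

**Techniques.** The cancellation behind Theorem 1(b) is the one behind advanced composition in differential privacy [16]. Equation (5) is a Doob transform, used in routing as randomized shortest paths [17]. Representing a height function by a backward random walk is standard for the random average process [18]. What we add are the schedules, the control of hybrids by a martingale transform, and the ring with its gluing argument.

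## VII. Conclusion

With a little spare capacity, modules arranged in stages can reach the exact joint optimum safely, without taking turns or sharing a version tag. In the worst case, $k$ stages take about $\sqrt k$ times as many rounds as the bound for a tagged system, and this factor is unavoidable.

Some gaps remain. We have not determined the logarithmic factors. For networks with cycles, the exponent of $1/\varepsilon$ lies between $1$ and $3/2$, and Theorem 2 covers neither several fixed entry points per client nor exactly zero loss.

## Appendix A. Proof of Theorem 1

In Appendices A and B we bound flows one client at a time. We write $P[\mathcal E]$ for the probability of an event $\mathcal E$ about the path of a request under $P$.

**Part (a).** The identity $x_t(u)P_t(e)=x_t(e)$ holds for all $t\in[0,1]$ and every edge $e$ out of $u$.

Suppose $x_t\le(1+\varepsilon)x_{t'}$ on every edge. Consider a configuration that uses $P_t$ before stage $i$, uses $P_{t'}$ after stage $i$, and uses either table at each point of stage $i$. A point $u$ in stages $1,\dots,i$ receives exactly $x_t(u)$. Each of its edges carries $x_t(e)$ or $x_t(u)P_{t'}(e)$, and both are at most $(1+\varepsilon)x_{t'}(e)$. By induction, each later point $u$ receives at most $(1+\varepsilon)x_{t'}(u)$ and sends at most $(1+\varepsilon)x_{t'}(e)$ along $e$. So the configuration satisfies (1).

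We can therefore move safely from $P_t$ to $P_{t'}$ by updating stages from last to first. We can also move from $P_{t'}$ to $P_t$ by updating them from first to last.

Consecutive values $t<t'$ in **SWEEP** differ by at most $\varepsilon/2$. If $t'\le1/2$, then $x_t\le\frac{1-t}{1-t'}x_{t'}\le(1+\varepsilon)x_{t'}$. If $t\ge1/2$, then $x_{t'}\le\frac{t'}{t}x_t\le(1+\varepsilon)x_t$. These are the two cases the schedule uses. ∎

The next two lemmas do not require acyclicity. They assume only that requests finish within $k$ hops under $P_0$ and $P_1$.

**Lemma 1:** *Let $0<t\le1/2$, and let $Q$ be a hybrid of $P_0$ and $P_t$. Then $|Q[\mathcal E]-P_0[\mathcal E]|\le2kt$ for every event $\mathcal E$. The same holds with $P_1$ and $P_{1-t}$ in place of $P_0$ and $P_t$.*

*Proof:* At a point with $x_0(u)>0$, the table of $P_t$ is $(1-\theta_u)P_0+\theta_uP_1$, where
$$\theta_u=t\,x_1(u)/x_t(u)\le 2t\,x_1(u)/x_0(u).$$
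Couple a request under $Q$ with one under $P_0$ so that they separate with probability at most $\theta_u$ at each common visit to $u$. They ever separate with probability at most $\sum_u x_0(u)\theta_u\le2t\sum_ux_1(u)\le2kt$. The second claim is symmetric. ∎

For $0<t<1$, all the $P_t$ use the same edges, and a request visits only decision points with old or new flow.

**Lemma 2:** *Let $0<t<t'<1$ differ by at most $\Delta$ in log-odds. Draw $e$ from the table of $P_t$ at a point with old or new flow, and let $\xi=P_{t'}(e)/P_t(e)$. Then $\mathbb E\,\xi^{b}\le\exp(b^2\Delta^2/4)$ for every real $b$ with $|b|\ge1$.*

*Proof:* The ratio $x_{t'}(e)/x_t(e)$ lies between $\frac{1-t'}{1-t}$ and $\frac{t'}{t}$. Hence $\ln\xi$ ranges over an interval of length at most $\Delta$. With $\mu=\mathbb E\ln\xi$, Hoeffding's lemma [19] gives
$$\ln\mathbb E\,\xi^b\le b\mu+b^2\Delta^2/8.$$
Since $\mathbb E\,\xi=1$, the case $b=1$ gives $\mu\ge-\Delta^2/8$, and Jensen's inequality gives $\mu\le0$. Thus $b\mu\le b^2\Delta^2/8$. ∎

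**Part (b).** Lemma 1 gives (4) for the first and last rounds. Let $Q$ be a hybrid of any other round, from $P_t$ to $P_{t'}$. Let $\Lambda$ be the ratio of a path's probability under $Q$ to its probability under $P_t$. It is the product of the ratios $\xi$ over those points of the path where $Q$ uses the new table.

Applying Lemma 2 conditionally at each of at most $k$ hops, and using (3), gives
$$\mathbb E_{P_t}\Lambda^{\pm B}\le\exp(kB^2\Delta^2/4)=e^{\ell}.$$
Since $(B-1)\varepsilon/3=2\ell$, we obtain
$$Q[\Lambda>e^{\varepsilon/3}]\le e^{-(B-1)\varepsilon/3}\,\mathbb E_{P_t}\Lambda^B\le\gamma,$$
$$P_t[\Lambda<e^{-\varepsilon/3}]\le e^{-B\varepsilon/3}\,\mathbb E_{P_t}\Lambda^{-B}\le\gamma.$$
So for every event $\mathcal E$,
$$e^{-\varepsilon/3}P_t[\mathcal E]-\gamma\ \le\ Q[\mathcal E]\ \le\ e^{\varepsilon/3}P_t[\mathcal E]+\gamma.$$
A path crosses each edge at most once. Taking $\mathcal E$ to be the crossing of a given edge proves (4).

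Summing (4) with weights $\mathrm{use}_{re}$ gives $\mathrm{load}_r(Q)\le(1+\varepsilon/2+\gamma U)\,\mathrm{cap}_r$, which implies (1). There are at most $3+2\ln(2k/\gamma)/\Delta$ rounds, and $1/\Delta=O(\sqrt{k\ell}/\varepsilon)$. ∎

## Appendix B. Proof of Theorem 2

In this appendix the parameters are
$$p=4L+20,\quad \delta=\frac{\varepsilon}{300p},\quad \eta=\frac{\delta}{k},\quad K=\Big\lceil\frac p\eta\Big\rceil,\quad \Delta=\frac{\delta\sqrt\eta}{p},\quad t_0=\frac{\delta^p}{2k}.$$
The schedule is
$$P_0,\ \ P_{t_0},\ \ \widehat P_{t_0},\ \dots,\ \widehat P_{1-t_0},\ \ P_{1-t_0},\ \ P_1,$$
where the middle part takes the fewest equal log-odds steps of size at most $\Delta$. We have $\ln(1/t_0)=O(L^2)$ and $1/\Delta=O(\sqrt k\,\varepsilon^{-3/2}L^{5/2})$. This gives the stated number of rounds.

We use Burkholder's inequality [20]. Let $(R_j)$ be a real martingale, let $(v_j)$ be predictable with $|v_j|\le1$, and let $p\ge2$. Then
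$$\Big\|\sum_{j=1}^K v_j(R_j-R_{j-1})\Big\|_p\le(p-1)\,\|R_K-R_0\|_p .$$

**Lemma 3:** *Let $S,S'$ be configurations that use the same edges and under which requests finish almost surely. Let $R$ be the ratio of a complete path's probability under $S'$ to that under $S$. Suppose $\|R-1\|_p\le4\delta$ under $S$. Then for every hybrid $Q$ of $S$ and $S'$, and every event $\mathcal E$ determined by the first $K$ hops,*
$$Q[\mathcal E]\le(1+\varepsilon/4)\,S[\mathcal E]+2e^{-p}.$$

*Proof:* Work under $S$. Let $R_j$ and $\Lambda_j$ be the likelihood ratios of $S'$ and of $Q$ on the first $j$ hops, held constant after the request finishes. Then $R_j$ is the conditional expectation of $R$ given those hops. Let $\sigma_j\in\{0,1\}$ indicate that $Q$ uses the table of $S'$ for hop $j$. This is known before the hop, and
$$\Lambda_j-\Lambda_{j-1}=\sigma_j\,\frac{\Lambda_{j-1}}{R_{j-1}}\,(R_j-R_{j-1}).$$

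Let $\tau$ be the first $j$ with $R_j<1/2$ or $\Lambda_j>1+\varepsilon/4$. For $j\le\tau$, the multiplier of $R_j-R_{j-1}$ lies in $[0,5/2]$. Burkholder's inequality gives
$$\|\Lambda_{\tau\wedge K}-1\|_p\le10p\delta=\varepsilon/30.$$
Also $\|R_{\tau\wedge K}-1\|_p\le4\delta$. By Markov's inequality,
$$S[\tau\le K]\le(4/30)^p+(8\delta)^p\le2e^{-2p}.$$
By the Cauchy–Schwarz inequality,
$$Q[\tau\le K]=\mathbb E_S\big[\Lambda_{\tau\wedge K}\mathbf 1_{\tau\le K}\big]\le\tfrac{31}{30}\sqrt2\,e^{-p}\le2e^{-p}.$$
On the event $\tau>K$ we have $\Lambda_K\le1+\varepsilon/4$, which completes the proof. ∎

**The discounted configurations.** The vector $x_t$ conserves flow. By induction on the number of hops, the flow of $P_t$ is at most $x_t$. So the path length $\mathrm{len}$ has mean at most $k$, and Jensen's inequality gives $Z_t:=\mathbb E_{P_t}e^{-\eta\,\mathrm{len}}\ge e^{-\delta}$.

The factors $g_t$ in (5) telescope along a path. Because the entry point is unique, a path's probability under $\widehat P_t$ is $e^{-\eta\,\mathrm{len}}/Z_t$ times its probability under $P_t$. Hence
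$$\widehat P_t[\mathcal E]\le e^{\delta}P_t[\mathcal E],\qquad \widehat P_t[\mathrm{len}>K]\le e^{\delta-\eta K}\le2e^{-p}. \tag{6}$$

**The middle rounds.** Take $S=\widehat P_t$ and $S'=\widehat P_{t'}$. Let $N$ be the path likelihood ratio of $P_{t'}$ to $P_t$, so that $R=N/\mathbb E_SN$.

Put $b=2p/\delta$, so that $b^2\Delta^2/4=\eta$. By Lemma 2, the product of $e^{-\eta}\xi^{b}$ over the hops made so far is a nonnegative supermartingale under $P_t$. The same holds with $-b$. Fatou's lemma gives $\mathbb E_{P_t}[N^{\pm b}e^{-\eta\,\mathrm{len}}]\le1$, and therefore
$$\mathbb E_S\,e^{b|\ln N|}\le2e^{\delta}\le4.$$
By convexity,
$$|N-1|\le e^{|\ln N|}-1\le\frac pb\big(e^{b|\ln N|/p}-1\big).$$
Thus $\|N-1\|_p\le(p/b)\,4^{1/p}\le\delta$. It follows that $\|R-1\|_p\le2\delta/(1-\delta)\le4\delta$, and Lemma 3 applies.

**The outer rounds.** In the first round, Lemma 1 shows that every hybrid is within $\delta^p\le e^{-p}$ of $P_0$ on every event. In particular, $P_{t_0}[\mathrm{len}>k]\le\delta^p$.

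For the second round, take $S=P_{t_0}$ and $R=e^{-\eta\,\mathrm{len}}/Z_{t_0}$. We have $|R-1|\le2\delta$ when $\mathrm{len}\le k$, and $|R-1|\le1$ always. So $\|R-1\|_p\le3\delta$, and Lemma 3 applies. The last two rounds are symmetric.

**Loads and losses.** Combining these cases with (6), every hybrid $Q$ has a value $t$ such that
$$Q[\mathcal E]\le(1+\varepsilon/2)P_t[\mathcal E]+2e^{-p}$$
for all events determined by the first $K$ hops. Summing over the events "hop $j$ crosses $e$", for $j\le K$, gives
$$x^Q(e)\le(1+\varepsilon/2)\,x_t(e)+2Ke^{-p}.$$
Now $K\le301p^2k/\varepsilon$, while $e^{p/2}\ge p^2$ and $e^{p/2}=e^{10}\big(kU/(\varepsilon\zeta)\big)^2$. Hence $2KUe^{-p}\le\varepsilon/2$, which gives (1).

Finally, every $S$ used above has $S[\mathrm{len}>K]\le2e^{-p}$, and $K\ge k$. Lemmas 1 and 3 give $Q[\mathrm{len}>K]\le5e^{-p}\le\zeta$. ∎

## Appendix C. Proof of Theorem 3

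Put $\lambda=1+\varepsilon$ and $\omega=\min\{\varepsilon,1\}\,w$. Call a configuration *admissible* if every node $(j,a)$ has load at most $\lambda$.

In a safe round, giving each decision point any convex combination of its old and new tables yields an admissible configuration. The reason is that a path meets each point at most once, so the resulting loads are averages of loads of hybrids. With atomic stages the same holds when the points of each stage share one mixing weight.

**Heights.** Let $\pi_j(a)$ be the shift probability at $(j,a)$, and let $y_j(a)$ be its load. Extend both periodically to all integers $a$. Define
$$h_0(0)=0,\qquad h_0(a)-h_0(a-1)=y_0(a),\qquad h_{j+1}(a)=h_j(a)-\pi_j(a)y_j(a).$$
By induction, $h_j(a)-h_j(a-1)=y_j(a)$ for every $j$. Hence $h_j(a+w)=h_j(a)+w$, and
$$h_{j+1}(a)=(1-\pi_j(a))\,h_j(a)+\pi_j(a)\,h_j(a-1). \tag{7}$$
The cost per request is $n-W$, where the mean number of shifts is
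$$W=\frac1w\sum_{a=1}^w\big(h_0(a)-h_n(a)\big).$$
To halve the cost, a schedule must raise $W$ from $0$ to at least $n/2$.

In an admissible configuration, the load on $m\le w$ consecutive lanes lies in
$$[\,m-\varepsilon(w-m),\ m+\varepsilon m\,]\cap[0,w]. \tag{8}$$
So for admissible $F$ and $G$, the function $h^F_j-h^G_j$ is periodic, and its maximum exceeds its minimum by at most $\omega$. We call this the *oscillation bound*.

Suppose $F$ and $G$ differ only in the mapping. By (7), each value of $h^F_n-h^G_n$ is an average of values of $h^F_0-h^G_0$. Hence $|W(F)-W(G)|\le\omega$. We may therefore analyze a round with the mapping held at its old table, and add $\omega$ to the change in $W$ at the end.

**Backward walks.** The *$F$-walk from $(j,b)$* starts at $A_j=b$ and runs down to level 0. When $A_{i+1}=a$, it *reads* table $(i,a)$. It then sets $A_i=a-1$ with probability $\pi^F_i(a)$, and $A_i=a$ otherwise. We call $h^F_{i+1}(a)$ the *$F$-label* of table $(i,a)$.

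By (7), $h^F_i(A_i)$ is a martingale as $i$ decreases. If $F$ is admissible, each step has conditional variance at most $\lambda^2/4$. Kolmogorov's maximal inequality gives
$$\Pr\Big[\max_i\big|h^F_i(A_i)-h^F_j(b)\big|\ge\theta\Big]\le\frac{n\lambda^2}{4\theta^2}. \tag{9}$$

**Lemma 4:** *Let $F$ and $J$ have the same mapping, and let $|h^J-h^F|\le M$ everywhere. Suppose that, with probability at least $1-\rho$, the $F$-walk from $(j,b)$ reads only tables on which $J$ and $F$ agree. Then $|h^J_j(b)-h^F_j(b)|\le\rho M$.*

*Proof:* Stop the walk just before it first reads a table on which they differ, or at level 0. By (7), $(h^J_i-h^F_i)(A_i)$ is a martingale until then. It is zero at level 0 and at most $M$ in absolute value elsewhere. ∎

**Part (a).** Let $n=\lfloor(k-1)/8\rfloor\ge k/16$, $s=\lceil3\sqrt n\,\rceil$ and $w=8s$. Divide the lanes into eight sectors of $s$ consecutive lanes. The mapping is one stage, and each sector of each step is another. Ordered by step, these make $8n+1\le k$ stages; any remaining stages are empty.

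Fix a safe round. For $z\in[0,1]$, let $\mathcal C_z$ be the set of configurations with the old mapping in which each other stage puts its own weight, at most $z$, on its new tables. All of them are admissible. Let $M(z)$ be the largest value of $|h^F_j(a)-h^G_j(a)|$ over $F,G\in\mathcal C_z$ and all $j,a$. This function is continuous, and $M(0)=0$.

We claim that $M(1)<d:=2\varepsilon w$. Otherwise choose $z$ with $M(z)=d$, and choose $F,G\in\mathcal C_z$ and $(j,b)$ with
$$h^F_j(b)-h^G_j(b)=d.$$
Let $b'=b+w/2$. Define two sets of tables $(i,a)$ with $i<j$ and $a\in\mathbb Z$:

- $\mathcal T$ consists of those whose $G$-label is within $w/16$ of $h^G_j(b)$.
- $\mathcal T'$ consists of those whose $F$-label is within $w/16$ of $h^F_j(b')$.

We show that no stage meets both sets. A table in $\mathcal T$ has $F$-label within $w/16+2d$ of $h^F_j(b)$. By (8), $h^F_j(b')-h^F_j(b)$ is within $\varepsilon w/2$ of $w/2$. Since $w/8+2d+\varepsilon w/2\le0.35w$, the $F$-labels of a table in $\mathcal T$ and a table in $\mathcal T'$ differ by between $0.15w$ and $0.85w$. In contrast, the $F$-labels of two tables in one stage differ by a multiple of $w$, up to an error of at most $\lambda s<0.14w$.

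Let $J\in\mathcal C_z$ agree with $G$ on the stages that meet $\mathcal T$, and with $F$ on all others. With $\theta=w/16$, the bound in (9) is $n\lambda^2/s^2\le1/8$. Apply Lemma 4 to the $G$-walk from $(j,b)$ and to the $F$-walk from $(j,b')$. This gives
$$h^J_j(b)\le h^F_j(b)-\tfrac78d,\qquad h^J_j(b')\ge h^F_j(b')-\tfrac18d.$$
Under $J$, the $w/2$ lanes $b+1,\dots,b'$ therefore carry at least
$$(1-\varepsilon)\frac w2+\frac34d=\frac w2+\varepsilon w>\lambda\frac w2 .$$
This contradicts admissibility and proves the claim.

Including the mapping, one round changes $W$ by at most $3\varepsilon w\le96\varepsilon\sqrt n$. So at least $\sqrt n/(192\varepsilon)\ge\sqrt k/(768\varepsilon)$ rounds are needed. ∎

**Part (b).** Let $n=k-1$, $m=\lceil5\lambda\sqrt n\,\rceil$ and $w=\lceil4\lambda m\rceil\le25\lambda^2\sqrt n$. The mapping and the $n$ steps are the stages.

Suppose $F$ and $G$ have the same mapping and $\pi^F\le\pi^G$ everywhere. By (7), $D=h^F-h^G$ satisfies
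$$D_{j+1}(a)=(1-\pi^G_j(a))D_j(a)+\pi^G_j(a)D_j(a-1)+\big(\pi^G_j(a)-\pi^F_j(a)\big)y^F_j(a). \tag{10}$$
Hence $D\ge0$, and $\min_aD_j(a)$ is nondecreasing in $j$.

Fix a safe round. Let $F$ and $F^+$ be the hybrids that keep the old mapping and take, at every other point, the smaller and the larger shift probability. By averaging over $b$, we can choose $b$ and $b'=b+m$ with
$$m\le h^F_n(b')-h^F_n(b)\le\lambda m\le w/4. \tag{11}$$

We claim that $h^F_n(b)-h^{F^+}_n(b)<d:=\omega/2$. Otherwise some $G$ on the segment from $F$ to $F^+$ has $h^F_n(b)-h^G_n(b)=d$. This $G$ is admissible. By (10) and the oscillation bound, $0\le h^F-h^G\le d+\omega=3d$ everywhere.

Let $J$ agree with $F$ on the tables whose $F$-label is at distance less than $m/2$ from $h^F_n(b')$ modulo $w$, and with $G$ elsewhere. Then $J$ is admissible, and (10) gives $h^G\le h^J\le h^F$. Put $\rho=n\lambda^2/m^2\le1/25$. By (9) and Lemma 4, applied to the $F$-walk from $(n,b')$,
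$$h^J_n(b')\ge h^F_n(b')-3d\rho .$$

Next let $A$ be the $G$-walk from $(n,b)$. Along it, $h^G_i(A_i)$ is a martingale. Since $\pi^G\ge\pi^F$, the process $h^F_i(A_i)$ is a supermartingale. Both have conditional variances at most $\lambda^2/4$. Apply Kolmogorov's inequality to the first process and to the martingale part of the second. With probability at least $1-2\rho$, for all $i$,
$$h^F_n(b)-d-\frac m2\ <\ h^G_i(A_i)\ \le\ h^F_i(A_i)\ <\ h^F_n(b)+\frac m2 .$$
By (11) and $d\le w/2$, these $F$-labels lie strictly between $h^F_n(b')-w+m/2$ and $h^F_n(b')-m/2$. On such tables $J$ agrees with $G$. Lemma 4 gives
$$h^J_n(b)\le h^F_n(b)-d+6d\rho .$$

Under $J$, the $m$ lanes $b+1,\dots,b'$ therefore carry at least $m+d(1-9\rho)>m+\omega/4$. But $\varepsilon m\le\varepsilon w/(4\lambda)\le\omega/4$, so they carry more than $\lambda m$. This contradiction proves the claim.

By the oscillation bound, $0\le h^F_n-h^{F^+}_n\le3\omega/2$ everywhere. With the old mapping, the heights for the old tables and for the new tables both lie between $h^{F^+}$ and $h^F$. Including the mapping, one round thus changes $W$ by at most $5\omega/2$.

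Since $\lambda\min\{\varepsilon,1\}\le2\varepsilon$, this change is at most $125\,\varepsilon\lambda\sqrt n$. So at least $\sqrt n/(250\,\varepsilon\lambda)$ rounds are needed. ∎
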